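# Almost Linear Preprocessing for Thin Matrix Products and $k$-Wise Inner Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Alman and Vassilevska Williams showed that a thin $N\times D$ by $D\times N$ matrix product can be preprocessed in slightly less than $N^2$ time, so that any entry can then be found without reading its row and column. We ask how the preprocessing must grow when the product has $k$ factors, and hence $N^k$ entries of the form $\sum_d X_1[i_1,d]\cdots X_k[i_k,d]$.

If queries are charged for the memory they read, its exponent need not grow at all. For every fixed $k\ge2$ and $\eta>0$ there is a $c>0$ with the following property. Given $k$ integer $N\times D$ matrices, with $D$ and the entries polynomially bounded in $N$, we preprocess them deterministically in $O(N^{1+\eta}D)$ time and space. Any of the $N^k$ entries is then determined exactly by reading $O(D/N^c+N^\eta)$ words. For $k\ge3$ this is a bound on cell probes only.

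For $k=2$ the same bound holds for the running time of a query. It follows that a sparse matrix of any polynomial average degree can be multiplied by $N^{\Omega(1)}$ vectors polynomially faster than one vector at a time. It also follows that a nonsingular $n\times n$ linear system with $m$ nonzeros, over a prime field of polynomial size, can be solved in expected time $O(n^{2+\eta}+mn^{1-c})$. This improves on Wiedemann's $\tilde O(mn)$ bound whenever $m\ge n^{1+\Omega(1)}$.

## 1 Introduction

Many computations keep a collection of long vectors and repeatedly combine a few of them, coordinate by coordinate. Some examples are:

- **Wanted entries of a product.** Given two matrices and a set $W$ of positions, compute the entries of their product at $W$.
- **Sparse times dense multiplication.** Multiply a matrix with $m$ nonzeros by $D$ vectors. This is the inner loop of block Krylov methods.
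- **$k$-set intersection.** Preprocess $N$ subsets of a universe of size $D$, and report the size of the intersection of any $k$ of them.
- **Contingency tables.** Preprocess $D$ records with $N$ attributes each, and report the exact joint distribution of any $k$ attributes.

The obvious approaches are to read the vectors involved each time, or to prepare every possible answer in advance. For pairs of vectors, Alman and Vassilevska Williams [AV26] recently found a third approach, extending the algorithm that refuted the 3SUM and APSP hypotheses. When $D\le N^{1/18}$, they preprocess an $N\times D$ by $D\times N$ product in $O(N^2/D^{0.063})$ time and return any entry in $O(D^{0.437})$ time.

Their structure is a slightly compressed form of the table of all $N^2$ answers. With $k$ factors that table has $N^k$ entries, and a slight compression of it is far larger than the input. This suggests the following question.

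> *To answer queries on $k$ vectors without reading them, how fast must the preprocessing grow with $k$?*

### 1.1 $k$-wise inner products

In the **$k$-wise inner product problem** we are given $X_1,\dots,X_k\in\mathbb Z^{N\times D}$. A query $(i_1,\dots,i_k)\in[N]^k$ asks for
$$\sum_{d=1}^D X_1[i_1,d]\,X_2[i_2,d]\cdots X_k[i_k,d].$$
Throughout, $D$ and the absolute values of all entries are at most $N^{O(1)}$, and we use a word RAM with $O(\log N)$-bit words.

**Theorem 1** (see Section 4). *For every $k\ge2$ and $\eta>0$ there is a $c>0$ such that the following holds. An instance of the $k$-wise inner product problem can be preprocessed deterministically in $O(N^{1+\eta}D)$ time and space. Any query can then be answered exactly by reading $O(D/N^c+N^\eta)$ words of the data structure. The computation on these words takes $O(N^\eta D)$ time.*

When $D\ge N^{2\eta}$, a query thus reads polynomially less than a single vector, and the data structure is barely larger than the input. With indicator vectors as rows, the same bounds hold for $k$-set intersection and for contingency tables over an alphabet of constant size.

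Theorem 1 saves memory accesses and does not save time. It is a cell-probe upper bound, like that of Larsen and Williams for online matrix–vector multiplication [LW17]. In particular, no $D^{1-o(1)}$ cell-probe lower bound holds for these problems when $D=N^{\Theta(1)}$ and the space is $N^{1+\Omega(1)}D$. For two factors we save time as well.

**Theorem 2** (see Section 3). *For every $\eta>0$ there is a $c>0$ such that $X\in\mathbb Z^{N\times D}$ and $Y\in\mathbb Z^{D\times N}$, with $D$ and the entries polynomially bounded, can be preprocessed deterministically in $O(N^{1+\eta}D)$ time, after which any entry of $XY$ can be computed in $O(D/N^c+N^\eta)$ time.*

Hence computing wanted entries one inner product at a time is polynomially suboptimal as soon as $|W|\ge N^{1+\Omega(1)}$ and $D\ge N^{\Omega(1)}$.

### 1.2 Sparse linear algebra

Transposing the algorithm of Theorem 2 gives the following.

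**Theorem 3** (see Section 5.1). *For every $\eta>0$ there is a $c>0$ such that the product of an $N\times N$ integer matrix with $m$ nonzeros and an $N\times D$ integer matrix, with $D$ and the entries polynomially bounded, can be computed deterministically in time*
$$O\big(N^{1+\eta}D+m(D/N^c+N^\eta)\big).$$

The saving appears already when $D$ is a tiny power of $N$, which is the regime that block Krylov methods can afford.

**Theorem 4** (see Section 5.2). *For every $\eta>0$ there is a $c>0$ such that a nonsingular $n\times n$ linear system with $m$ nonzeros over $\mathbb F_q$, where $q\le n^{O(1)}$ is prime, can be solved by a Las Vegas algorithm in expected time $O(n^{2+\eta}+mn^{1-c})$.*

The best previous bounds that we know of are Wiedemann's $\tilde O(mn)$ [Wie86] and the dense bound $n^{\omega+o(1)}$, where $\omega\le9/4$ [Ope26, Li26]. Theorem 4 is polynomially faster than both $mn$ and $n^{9/4}$ for $m=n^{1+\delta}$ with $0<\delta\le1/4$.

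### 1.3 Earlier work

The data structure of [AV26] works for $D$ up to about $N^{0.12}$. Karingula and Lovett [KL26] simplified the underlying algorithm, and Majdoddin [Maj26] extended the range to $N^{0.172}$.

The closest work to ours is by Alman, Nogler, and Vassilevska Williams [ANV26]. At $D=\sqrt N$ they obtain preprocessing time $O(N^{1.9998})$ and query time $O(N^{0.4998})$, and they retain polynomial savings up to $D=N^{0.5012}$. By transposition, they multiply a matrix with $N^{3/2}$ nonzeros by $\sqrt N$ vectors in $O(N^{1.9998})$ time. Uznański [Uzn26] obtains every positive query exponent with truly subquadratic preprocessing, for $D$ up to slightly beyond $\sqrt N$.

These works concern two factors, and their preprocessing exponents are slightly below $2$. Applied to $k$ factors by splitting them into two groups, they give an exponent slightly below $k$. Our exponent of $N$ is $1+\eta$ for every $k$, and $D$ may be any power of $N$.

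**Limitations.** Our constant $c$ is extremely small, and it deteriorates quickly with $k$. The data structures of [AV26, Uzn26] have much faster queries than ours. The reductions from 3SUM and APSP in [AV26] need query time below $\sqrt D$, so we do not obtain new algorithms for those problems.

**Organization.** Section 2 constructs the encoding on which all our results rest. Section 3 uses it for two factors, and Section 4 for $k$ factors. Section 5 derives the consequences for sparse linear algebra, and Section 6 lists open questions.

## 2 An encoding with low-dimensional noise

**Technique overview.** We cut the columns into batches. Within a batch, each row is represented by a polynomial in variables $y$, which we call its *signal*. We superimpose the $N$ signals of one matrix in a single table $F(y,w)$ with little more than $N$ entries.

A query selects one position $w(y)$ for every $y$, and it selects *the same* positions in all $k$ tables. At these positions each table equals the signal of the queried row plus *noise*. The noise has low degree, and it lies in a space of dimension polynomially smaller than the length of a batch. A query can therefore afford to learn the noise completely, although it cannot afford to read a signal.

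For two factors, we store the pointwise product of the two tables, summed over all batches. A query adds up a few stored values and subtracts the contribution of the noise. For three or more factors this fails, because a term such as noise × noise × signal depends on an entire signal. Section 4 instead expands the product of the $k$ noises, which expresses the answer through queries with fewer factors.

### 2.1 Parameters

Fix integers $k\ge2$ and $r\ge2k+12$, and a prime $p\ge p_0(k,r)$, where $p_0(k,r)$ is sufficiently large. These are constants, and hidden factors may depend on them. The notation $\tilde O$ hides powers of $\log N$. Set
$$h=\lceil p^{1-1/r}\rceil,\qquad u=rh,\qquad E=p^{1-1/(2r)},\qquad \nu=\Big\lfloor\frac{p-1}{2k}\Big\rfloor .$$
Both $E/u$ and $\nu/E$ grow as positive powers of $p$.

Let $t$ be the least positive multiple of $r$ with $p^{(r-k-6)t}\ge N$. We call the elements of $[t]$ **levels**. Set
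$$b=t/r,\qquad P=p^t,\qquad \mu=\Big\lceil\frac b{kp}\Big\rceil,\qquad R=\mathbb Z/p^\mu\mathbb Z .$$
The minimality of $t$ gives $P^{r-k-6}=\Theta(N)$. Consequently,
$$N^{1/r}\le P=O(N^{2/r}),\qquad N\le P^r=O(NP^{k+6}),\tag{1}$$
$$p^\mu\ge N^{1/(kr^2p)},\qquad(\mu-1)kp<b.\tag{2}$$
We write $P^{O(k)}$ for $O(P^{Ck})$ with an absolute constant $C$. By (1), choosing $r$ large makes this an arbitrarily small power of $N$, whatever $p$ is.

Let $\Sigma=\{0,\dots,h-1\}^r\subseteq\mathbb F_p^r$. We name the rows by the words of a Gilbert–Varshamov code.

**Lemma 5.** *In $\tilde O(P^r)$ time we can find $N$ strings in $\Sigma^t$, any two of which differ in at least $(k+4)b$ levels.*

*Proof.* Choose strings greedily, marking those that are too close to a chosen one. Each choice marks at most $2^t|\Sigma|^{(k+4)b}\le h^{(k+5)t}$ strings. We can therefore make at least $h^{(r-k-5)t}\ge p^{(r-k-6)t}\ge N$ choices. The first $N$ choices mark at most $h^{rt}\le P^r$ strings, counted with multiplicity. ∎

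From now on we identify each $i\in[N]$ with its string. For a query $(i_1,\dots,i_k)$, the symbol of $i_a$ at level $s$ is $i_{a,s}\in\mathbb F_p^r$.

### 2.2 Signals and noise

Let $U=\{z\in R:z^{p-1}=1\}$. By Hensel's lemma, reduction modulo $p$, written $z\mapsto\bar z$, is an isomorphism from $U$ to $\mathbb F_p^*$. Differences of distinct elements of $U$ are thus units, and $\sum_{z\in U}z^j=0$ unless $p-1$ divides $j$. It follows that every function $U^\ell\to R$ is a unique linear combination of monomials, with exponents taken modulo $p-1$.

Our variables are $y=(y_{a,s})$, for $a\in[k]$ and $s\in[t]$. They range over $\mathbb T=U^{k\times t}$, which has at most $P^k$ points. For $\kappa\in[k]$ and $e\in\mathbb Z^{k\times t}$, define
$$M^\kappa_e(y)=\prod_{s=1}^t\Big(y_{\kappa,s}^{\,e_{\kappa,s}}\prod_{a\ne\kappa}y_{a,s}^{-e_{a,s}}\Big).$$
The signs are chosen so that, for $a\ne\kappa$, multiplying $M^\kappa_e$ by $y_{a,s}/y_{\kappa,s}$ lowers both $e_{a,s}$ and $e_{\kappa,s}$ by one.

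Write $|e|$ for the sum of the entries of $e$, and call an entry **small** if it is less than $u$. For an integer $\Delta$, let
$$\mathcal S_0=\{e\in\{0,\dots,\nu-1\}^t:\ |e|=\Delta,\text{ and at most $b$ entries of $e$ are small}\},$$
$$\mathcal S=\mathcal S_0^{\,k},\qquad \mathcal A=\{g\in\{0,\dots,p-2\}^{k\times t}:\ |g|\le k\Delta-b\}.$$
A **signal of type $\kappa$** is an $R$-linear combination of the monomials $M^\kappa_e$ with $e\in\mathcal S$. A **noise of type $\kappa$** is a combination of the $M^\kappa_g$ with $g\in\mathcal A$. We denote their coefficients by $S[e]$ and $J[g]$. The sets $\mathcal S$ and $\mathcal A$ are disjoint, and the second can be made much smaller than the first.

**Lemma 6.** *For some $\Delta$, which can be found in $P^{O(k)}$ time, $\mathcal S$ is nonempty and*
$$|\mathcal A|/|\mathcal S|=\tilde O(N^{-c_p}),\qquad\text{where }c_p=\frac1{2r^2p\log_2p}.$$

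*Proof.* Let $x=2^{-1/E}$ and $Z=\sum_{j<\nu}x^j=(1-x^\nu)/(1-x)$. Since $\nu>E$, we have $Z\ge E/2$.

Draw $t$ independent entries, each equal to $j<\nu$ with probability $x^j/Z$. An entry is small with probability at most $2u/E$, which is at most $1/(2r)$ for large $p$. By Markov's inequality, at most $b$ entries are small with probability at least $1/2$. The sum of the entries takes at most $\nu t$ values, so for some $\Delta$,
$$|\mathcal S_0|\,x^\Delta/Z^t\ge1/(2\nu t).$$
On the other hand,
$$|\mathcal A|\,x^{k\Delta-b}\le\sum_{g\in\mathbb Z_{\ge0}^{k\times t}}x^{|g|}=(1-x)^{-kt}.$$
Together these give $|\mathcal A|/|\mathcal S|\le(2\nu t)^k\,x^b\,(1-x^\nu)^{-kt}$.

The quantity $x^\nu=2^{-\nu/E}$ decays faster than any power of $p$. So for large $p$ we have $(1-x^\nu)^{-kr}\le2^{1/(2E)}$. As $t=rb$, the ratio is at most $(2\nu t)^k2^{-b/(2E)}$. Finally, $E\le p$, and $2^b\ge N^{1/(r^2\log_2p)}$ by (1). To find $\Delta$, try every value and keep the smallest ratio. ∎

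We fix this $\Delta$.

### 2.3 Superimposing the signals

A query $(i_1,\dots,i_k)$ assigns to each $y\in\mathbb T$ the **position** $w(y)\in(\mathbb F_p^r)^t$ given by
$$w(y)_s=\sum_{a=1}^k\bar y_{a,s}\,i_{a,s}.$$
There are $N^k$ queries, but only $P^r=N\cdot P^{O(k)}$ possible positions.

**Lemma 7.** *Let $S_1,\dots,S_N$ be signals of type $\kappa$. In $N\cdot P^{O(k)}$ time, using only $R$-linear operations on their coefficients, we can compute a table $F:\mathbb T\times(\mathbb F_p^r)^t\to R$ such that, for every query, the function*
$$J(y)=F(y,w(y))-S_{i_\kappa}(y)$$
*is a noise of type $\kappa$.*

*More precisely, $J$ is a combination of monomials $M^\kappa_g$ with $g\in\{0,\dots,p-2\}^{k\times t}$. For each such $g$ there are an $e\in\mathcal S$ and a set $L$ of fewer than $\mu$ levels with*
$$g_{a,s}\le e_{a,s}\ \text{ for all $a$ and all $s\notin L$},\qquad\sum_{s\notin L}(e_{\kappa,s}-g_{\kappa,s})\ge2b-|L|.\tag{3}$$

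*Proof. The construction.* For $\sigma\in\Sigma$, let $\Lambda_\sigma\in\mathbb F_p[z_1,\dots,z_r]$ be the Lagrange polynomial of the grid $\Sigma$ that is $1$ at $\sigma$ and $0$ at the other grid points. It has total degree at most $u$, and $\sum_\sigma\Lambda_\sigma=1$.

Choose functions $\tilde\Lambda_\sigma:\mathbb F_p^r\to R$ that reduce to $\Lambda_\sigma$ modulo $p$ and still sum to $1$. To do so, lift all but one of them arbitrarily, and let the sum determine the last.

For $e\in\mathcal S$, let $Q_e$ be the set of levels at which none of the $k$ entries of $e$ is small. At most $kb$ levels lie outside $Q_e$, so any two row names differ in at least $4b$ levels of $Q_e$. Define $\varphi_e:\Sigma^{Q_e}\to R$ as follows. If $\sigma$ differs from a row name $i$ in fewer than $2b$ levels of $Q_e$, then $i$ is unique, and we set $\varphi_e(\sigma)=S_i[e]$. Otherwise we set $\varphi_e(\sigma)=0$. For $z\in(\mathbb F_p^r)^t$, let
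$$f_e(z)=\sum_{\sigma\in\Sigma^{Q_e}}\varphi_e(\sigma)\prod_{s\in Q_e}\tilde\Lambda_{\sigma_s}(z_s).$$
The table is
$$F(y,w)=\sum_{e\in\mathcal S}M^\kappa_e(y)\;f_e\big(w_1/\bar y_{\kappa,1},\dots,w_t/\bar y_{\kappa,t}\big).$$

*The cost.* We fill in $\varphi_e$ by enumerating disjoint Hamming balls. We then tabulate $f_e$ by applying the constant-size matrix $(\tilde\Lambda_\sigma(z))$ one level at a time, as in Yates' algorithm. This takes $\tilde O(P^r)$ time for each $e$. Evaluating the formula for $F$ directly takes $\tilde O(P^{r+2k})$ time. By (1), the total is $N\cdot P^{O(k)}$.

*The noise.* Fix a query. At $w=w(y)$, the argument of $f_e$ at level $s$ is
$$z_s=i_{\kappa,s}+\sum_{a\ne\kappa}\frac{\bar y_{a,s}}{\bar y_{\kappa,s}}\,i_{a,s}.$$
Since the $\tilde\Lambda_\sigma$ sum to $1$,
$$J(y)=\sum_{e\in\mathcal S}\ \sum_{\sigma\in\Sigma^{Q_e}}\big(\varphi_e(\sigma)-S_{i_\kappa}[e]\big)\,M^\kappa_e(y)\prod_{s\in Q_e}\tilde\Lambda_{\sigma_s}(z_s).$$
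By the definition of $\varphi_e$, a summand vanishes unless $\sigma$ differs from $i_\kappa$ in at least $2b$ levels of $Q_e$. Fix such a pair $(e,\sigma)$.

Over $\mathbb F_p$, the factor $\Lambda_{\sigma_s}(z_s)$ is a polynomial of total degree at most $u$ in the ratios $\bar y_{a,s}/\bar y_{\kappa,s}$. Its constant term is $\Lambda_{\sigma_s}(i_{\kappa,s})$, which is zero when $\sigma_s\ne i_{\kappa,s}$. Lift its coefficients to $R$, lifting zero to zero. This gives a polynomial $A_s$ in the ratios $y_{a,s}/y_{\kappa,s}$ with
$$\tilde\Lambda_{\sigma_s}(z_s)=A_s+pB_s,$$
where $B_s$ is some function of the variables of level $s$.

Expand the product over $s\in Q_e$, and let $L$ be the set of levels at which a term chooses $pB_s$. The terms with $|L|\ge\mu$ vanish in $R$. In any other term, the exponents of $M^\kappa_e$ change as follows.

- At a level of $Q_e\setminus L$, the monomial is multiplied by at most $u$ ratios. This only lowers its exponents. They stay nonnegative, because they were at least $u$.
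- At $2b-|L|$ or more of these levels, $A_s$ has no constant term, so $e_{\kappa,s}$ strictly decreases.
- At a level of $L$ the exponents are arbitrary, and we reduce them into $\{0,\dots,p-2\}$.
- Outside $Q_e$ nothing changes.

This proves (3). Using (2), it follows that
$$|g|\le k\Delta-(2b-|L|)+|L|\,k(p-2)\le k\Delta-2b+(\mu-1)kp\le k\Delta-b,$$
so $g\in\mathcal A$. ∎

### 2.4 Reading the noise

The set $\mathcal A$ is closed under decreasing entries. Interpolation on such sets is well understood (see, e.g., [HS13]), and we include the short argument.

**Lemma 8.** *For each $\kappa$ there is a set $\Gamma_\kappa\subseteq\mathbb T$ of $|\mathcal A|$ points with the following property. After $P^{O(k)}$ precomputation, the coefficients of any noise of type $\kappa$ can be computed from its values on $\Gamma_\kappa$ in $\tilde O(|\mathcal A|)$ time, by $R$-linear operations.*

*Proof.* After inverting the variables $y_{a,s}$ with $a\ne\kappa$, a noise is an ordinary polynomial with exponents in $\mathcal A$. Write $U=\{\zeta_0,\dots,\zeta_{p-2}\}$. In the new variables, let $\Gamma_\kappa$ consist of the points $(\zeta_{g_{a,s}})_{a,s}$ for $g\in\mathcal A$.

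Consider the univariate Newton basis $\prod_{j'<j}(z-\zeta_{j'})$, for $0\le j\le p-2$. Its matrix of values is triangular, with units on the diagonal. So the $j$th Newton coefficient of a function depends only on its values at $\zeta_0,\dots,\zeta_j$. Also, the $j$th basis polynomial involves only monomials of degree at most $j$.

The products of Newton polynomials indexed by $\mathcal A$ therefore span exactly the noises. Convert values to Newton coefficients one variable at a time, and then convert those to monomial coefficients one variable at a time. By triangularity, each of these $2kt$ passes involves only indices in $\mathcal A$, and it takes $O(|\mathcal A|)$ operations. ∎

Suppose that we store the table $F$ and all values $S_i(y)$. A query can then learn its noise by reading $2|\mathcal A|$ words.

### 2.5 From residues to integers

One prime gives only a small modulus, but finitely many primes suffice.

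**Lemma 9.** *Fix $k$, $r$, and $0<\eta_0<\eta\le1/2$. Suppose that for every prime $p\ge p_0(k,r)$, instances with $0/1$ entries and $D\le N$ can be solved modulo $p^\mu$ with preprocessing cost $\tilde O(N^{1+\eta_0}D)$ and query cost $\tilde O(D/N^{\gamma_p}+N^{\eta_0})$, where $\gamma_p>0$. Then general instances can be solved over $\mathbb Z$ with costs $O(N^{1+\eta}D)$ and $O(D/N^c+N^\eta)$, for some $c>0$. The query cost may be either time or words read.*

*Proof.* Split each matrix into its positive and negative parts, and split those into binary digits. By multilinearity, this gives $O(\log^kN)$ instances with $0/1$ entries. Cut the columns of each into groups of at most $N$. Every answer now lies in $\{0,\dots,N\}$.

The sum of the reciprocals of the primes diverges. Hence there is a finite set of primes $p\ge p_0(k,r)$, independent of $N$, with $\sum1/p>kr^2$. By (2), the product of their moduli exceeds $N$, so the Chinese remainder theorem recovers each answer.

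Let $\gamma$ be the minimum of $1/2$ and the finitely many $\gamma_p$. Summed over the groups, the query cost is
$$\tilde O\big(D/N^\gamma+(D/N+1)N^{\eta_0}\big)=\tilde O(D/N^\gamma+N^{\eta_0}).$$
Taking $c=\gamma/2$ and using $\eta_0<\eta$ absorbs all logarithmic factors. ∎

Note that $c$ does not depend on the exponents in the polynomial bounds on $D$ and on the entries.

**Remark (related techniques).** Decoding a low-degree extension along lines goes back to Beaver and Feigenbaum [BF90]. Confining all unwanted messages to one small space is the idea of interference alignment [CJ08], and Sun and Jafar [SJ20] study locally decodable codes from this angle. Reading an inner product off one coefficient of a polynomial product is standard in coded matrix multiplication [DFH+20], and summing stored products over batches appears in [ANV26]. The monomial count in Lemma 6 is of the kind used for cap sets [EG17]. Working modulo powers of small primes is familiar from multipoint evaluation [BGG+22]. The steps specific to this paper are the shared positions of Lemma 7 and the cancellation in Section 4.

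## 3 Quickly computing entries of a product of two matrices

In this section $k=2$, so that $M^2_e=1/M^1_e$. For $e,e'\in\{0,\dots,p-2\}^{2\times t}$, we therefore have
$$\frac1{|\mathbb T|}\sum_{y\in\mathbb T}M^1_e(y)\,M^2_{e'}(y)=\begin{cases}1&\text{if }e=e',\\0&\text{otherwise.}\end{cases}\tag{4}$$
Here $|\mathbb T|=(p-1)^{2t}$ is a unit of $R$.

*Proof of Theorem 2.* We may assume that $\eta\le1/2$. Choose $r$ so that every factor $P^{O(k)}$ is $O(N^{\eta/2})$. By Lemma 9, it suffices to work over $R$ for an arbitrary prime $p\ge p_0(2,r)$. Write $X_1=X$ and $X_2=Y^{\mathsf T}$.

*Preprocessing.* Cut the columns into $B=\lceil D/|\mathcal S|\rceil$ batches, padding with zeros, and index the columns of each batch by $\mathcal S$. For a batch $\beta$, a factor $\kappa\in\{1,2\}$, and a row $i$, define the signal
$$S^\beta_{\kappa,i}=\sum_{e\in\mathcal S}X_\kappa[i,(\beta,e)]\,M^\kappa_e .$$
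Store the values of these signals on $\mathbb T$, and the tables $F^\beta_\kappa$ that Lemma 7 builds from them. Also store
$$H(y,w)=\sum_{\beta=1}^BF^\beta_1(y,w)\,F^\beta_2(y,w).$$
This takes $BN\cdot P^{O(k)}=O(N^{1+\eta/2}D)$ time.

*Query.* Given $(i_1,i_2)$, Lemma 7 says that $F^\beta_\kappa(y,w(y))=S^\beta_{\kappa,i_\kappa}(y)+J^\beta_\kappa(y)$, where $J^\beta_\kappa$ is a noise. Since $\mathcal S$ and $\mathcal A$ are disjoint, (4) gives
$$(XY)[i_1,i_2]=\frac1{|\mathbb T|}\sum_{y\in\mathbb T}H(y,w(y))-\sum_{\beta=1}^B\sum_{g\in\mathcal A}J^\beta_1[g]\,J^\beta_2[g]\qquad\text{in }R.$$
The first sum takes $\tilde O(P^2)$ time. By Lemma 8, the second takes $\tilde O(B|\mathcal A|)$ time. By Lemma 6,
$$B|\mathcal A|\le D|\mathcal A|/|\mathcal S|+|\mathcal A|=\tilde O(D/N^{c_p}+P^2).$$
Lemma 9, with $\eta_0=\eta/2$, completes the proof. ∎

## 4 Products of $k$ factors

A product of three or more polynomials does not multiply their coefficients entry by entry. It does multiply their values, so we now store the data in the values of the signals. We first find points at which these values can be prescribed (Section 4.1). We then define a linear functional that ignores any product with exactly one noisy factor (Section 4.2), and we use it to reduce the number of factors (Section 4.3).

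### 4.1 Prescribing the values of a signal

**Lemma 10.** *There is a set $I\subseteq\mathbb T$ with $|I|\ge|\mathcal S|/k$ such that, for every $\kappa$, every function $I\to R$ extends to a signal of type $\kappa$. The set $I$ and linear extension maps can be computed in $P^{O(k)}$ time.*

*Proof.* Let $v_\kappa(y)\in\mathbb F_p^{\mathcal S}$ be the vector $(M^\kappa_e(y))_{e\in\mathcal S}$ reduced modulo $p$. Distinct monomials are linearly independent functions. So there is a set $C_\kappa$ of $|\mathcal S|$ points whose vectors form a basis. Every translate $zC_\kappa$ with $z\in\mathbb T$ has the same property, because translation rescales each coordinate of the vectors by a nonzero constant.

We grow $I$ from the empty set, keeping the vectors $v_\kappa(y)$, $y\in I$, independent for every $\kappa$. Let $V_\kappa$ be their span. Each translate of $C_\kappa$ has at most $|I|$ points whose vectors lie in $V_\kappa$. Averaging over the translates, at most a fraction $|I|/|\mathcal S|$ of the points $y\in\mathbb T$ have $v_\kappa(y)\in V_\kappa$. As long as $k|I|<|\mathcal S|$, some point therefore avoids all $k$ spans, and we add it to $I$.

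At the end, each matrix $(M^\kappa_e(y))_{y\in I,\,e\in\mathcal S}$ has full row rank modulo $p$. One of its maximal minors is thus a unit of $R$, so the matrix has a right inverse over $R$. All steps are Gaussian eliminations on matrices of size $P^{O(k)}$. ∎

### 4.2 Ignoring a single noisy factor

Write each monomial on $\mathbb T$ with exponents in the interval $[-\frac{p-1}2,\frac{p-1}2)$. Let $\deg_\kappa$ be the sum of its exponents on $y_{\kappa,1},\dots,y_{\kappa,t}$. Call the monomial **balanced** if $\deg_\kappa=(2-k)\Delta$ for every $\kappa$.

For $G:\mathbb T\to R$, let $G^{\mathrm{bal}}$ be the part of its expansion that consists of balanced monomials. Define
$$\mathcal L(G)=\sum_{y\in I}G^{\mathrm{bal}}(y).$$
This is linear in $G$. Hence $\mathcal L(G)=\sum_{y\in\mathbb T}\lambda(y)G(y)$ for fixed weights $\lambda(y)\in R$, which can be computed in $P^{O(k)}$ time.

**Lemma 11.** *Let $S_1,\dots,S_k$ be signals of types $1,\dots,k$. Then*
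$$\mathcal L(S_1\cdots S_k)=\sum_{y\in I}S_1(y)\cdots S_k(y).$$
*Moreover, if $J$ is a noise of type $\kappa$ arising from Lemma 7, then $\mathcal L\big(J\prod_{a\ne\kappa}S_a\big)=0$.*

*Proof.* Consider a monomial $\prod_aM^a_{e^a}$ with $e^1,\dots,e^k\in\mathcal S$. Its exponent on $y_{\kappa,s}$ is
$$e^\kappa_{\kappa,s}-\sum_{a\ne\kappa}e^a_{\kappa,s}.$$
This has absolute value less than $k\nu\le(p-1)/2$, so it already lies in the chosen interval. Summing over $s$ gives $\deg_\kappa=\Delta-(k-1)\Delta$. The monomial is thus balanced, which proves the first claim.

A monomial of $J\prod_{a\ne\kappa}S_a$ is obtained from one of these by replacing $e^\kappa$ with some $g$ satisfying (3). At levels outside $L$ we have $0\le g_{\kappa,s}<\nu$, so the exponents on $y_{\kappa,s}$ still lie in the interval. Their sum decreases by at least $2b-|L|$. At each level of $L$, the exponent increases by at most $p-2$. So $\deg_\kappa$ decreases by at least $2b-|L|(p-1)$, which is positive by (2). The monomial is therefore not balanced. ∎

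### 4.3 Reducing the number of factors

Fix a query, and one table from Lemma 7 for each of the $k$ types. For the table of type $\kappa$, write $F_\kappa$ for the function $y\mapsto F(y,w(y))$. Write $S_\kappa$ for the signal of row $i_\kappa$, and $J_\kappa=F_\kappa-S_\kappa$ for the noise.

**Lemma 12.** *With this notation,*
$$(k-1)\sum_{y\in I}\prod_{\kappa=1}^kS_\kappa(y)=(-1)^{k-1}\mathcal L(J_1\cdots J_k)+\sum_{\substack{T\subseteq[k]\\|T|\ge2}}(-1)^{|T|}\,\mathcal L\Big(\prod_{\kappa\in T}F_\kappa\prod_{\kappa\notin T}S_\kappa\Big).\tag{5}$$

*Proof.* Let $\theta_T=\mathcal L\big(\prod_{\kappa\in T}F_\kappa\prod_{\kappa\notin T}S_\kappa\big)$. Expanding $\prod_\kappa(S_\kappa-F_\kappa)$ gives
$$(-1)^k\mathcal L(J_1\cdots J_k)=\sum_{T\subseteq[k]}(-1)^{|T|}\theta_T.$$
By Lemma 11, $\theta_\emptyset=\sum_{y\in I}\prod_\kappa S_\kappa(y)$, and $\theta_{\{\kappa\}}=\theta_\emptyset$ for every $\kappa$. The terms with $|T|\le1$ therefore add up to $-(k-1)\theta_\emptyset$. Rearranging gives (5). ∎

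The first term on the right of (5) involves only noise, so it is determined by few words. Each other term contains at least two tables, read at the same position. We can multiply these in advance and treat their product as a single factor.

### 4.4 Proof of Theorem 1

We use induction on $k$, with Theorem 2 as the base case. Let $k\ge3$, and assume that $\eta\le1/2$. Set $\eta'=\eta/4$, and let $c'>0$ be the constant of the theorem for $k-1$ factors and $\eta'$. Only now do we choose $r$, so large that every factor $P^{O(k)}$ below satisfies
$$P^{O(k)}=O\big(N^{\min\{\eta',\,c'/2\}}\big).\tag{6}$$
This order of choices lets the saving for $k-1$ factors pay for the many recursive queries. By Lemma 9, it suffices to handle $D\le N$ over $R$, for an arbitrary prime $p\ge p_0(k,r)$. Since $p>k$, we can divide by $k-1$.

*Preprocessing.* Cut the columns into $B=\lceil D/|I|\rceil$ batches, padding with zeros, and index the columns of each batch by $I$. By Lemma 10, extend batch $\beta$ of row $i$ of $X_\kappa$ to a signal $S^\beta_{\kappa,i}$ of type $\kappa$. The answer to a query is then
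$$\sum_{\beta=1}^B\sum_{y\in I}\prod_{\kappa=1}^kS^\beta_{\kappa,i_\kappa}(y).$$
Store the values of the signals on $\mathbb T$, and the tables $F^\beta_\kappa$ of Lemma 7.

For every $y\in\mathbb T$ and every $T\subseteq[k]$ with $|T|\ge2$, form an instance whose $B$ columns are the batches. It consists of

- one matrix with a row for each position $w$, whose entries are $\prod_{\kappa\in T}F^\beta_\kappa(y,w)$, and
- for each $\kappa\notin T$, one matrix with a row for each $i\in[N]$, whose entries are $S^\beta_{\kappa,i}(y)$.

This instance has $k-|T|+1\le k-1$ factors. Represent its entries by integers in $[0,p^\mu)$, pad every matrix to $N'=P^r$ rows, and add all-ones matrices to reach exactly $k-1$ factors. Preprocess it by the induction hypothesis, with parameter $\eta'$.

By (1) and (6), we have $N\le N'=O(N^{1+\eta'})$. There are $O(P^k)$ instances, and $B\le D$. The total time and space are therefore
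$$BN\cdot P^{O(k)}+O\big(P^k(N')^{1+\eta'}B\big)=O\big(N^{\eta'+(1+\eta')^2}D\big)=O(N^{1+7\eta/8}D).$$

*Query.* We sum (5) over the batches.

For the first term, we recover each noise $J^\beta_\kappa$ by Lemma 8, evaluate it on all of $\mathbb T$, and apply $\mathcal L$ to the product. This takes $B\cdot P^{O(k)}$ time. It reads $P^{O(k)}$ words that do not depend on the data. By Lemmas 6 and 10, the number of further words it reads is
$$2kB|\mathcal A|\le2k^2D\,|\mathcal A|/|\mathcal S|+2k|\mathcal A|=\tilde O(D/N^{c_p}+P^k).$$

For a set $T$ with $|T|\ge2$, we need
$$\sum_{y\in\mathbb T}\lambda(y)\sum_{\beta=1}^B\Big(\prod_{\kappa\in T}F^\beta_\kappa(y,w(y))\Big)\prod_{\kappa\notin T}S^\beta_{\kappa,i_\kappa}(y).$$
The inner sum is a single query to the instance for $(y,T)$, reduced modulo $p^\mu$. By (6), all these queries together read
$$O\Big(P^k\big(B/(N')^{c'}+(N')^{\eta'}\big)\Big)=O\big(D/N^{c'/2}+N^{3\eta'}\big)$$
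words, and they take $O(N^{3\eta'}D)$ time.

Lemma 9, with $\eta_0=7\eta/8$ and $\gamma_p=\min\{c_p,c'/2\}$, now gives the stated preprocessing and probe bounds. Its reduction adds only logarithmic factors to the computation time, which is therefore $O(N^\eta D)$. ∎

## 5 Consequences for sparse linear algebra

Both results of this section combine Theorem 2 with known techniques.

### 5.1 Multiplying a sparse matrix by a few vectors

As in [ANV26], we use the transposition principle [BCS97, Theorem 13.20]. Suppose that a straight-line program computes a linear form using $\ell$ additions and multiplications by constants. Then processing its instructions in reverse order yields all the coefficients of the form, with $O(\ell)$ operations plus one per input.

*Proof of Theorem 3.* Let $A$ be the sparse matrix and $V$ the dense one. After splitting into signs and binary digits, we may assume that both have $0/1$ entries. The entries of $AV$ then lie in $\{0,\dots,N\}$, so it suffices to compute them over the finitely many rings $R$ used in Lemma 9.

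Let $X$ be an $N\times D$ matrix of indeterminates. Then
$$\sum_{(i,j):\,A[i,j]=1}(XV^{\mathsf T})[i,j]=\sum_{i,d}X[i,d]\,(AV)[i,d].$$
The algorithm of Section 3, which works over $R$ for every $D$, computes the left-hand side with one preprocessing and $m$ queries. With $V$ fixed, the quantities $F^\beta_2$ and $J^\beta_2$ are constants. Every operation on $X$ is then linear, and no address depends on $X$. We can thus write the algorithm down as a linear straight-line program, within its running time.

The coefficients of the resulting form are the entries of $AV$. Transposition computes them in time $\tilde O(N^{1+\eta/2}D+m(D/N^{c_p}+N^{\eta/2}))$ for each prime, which gives the theorem. ∎

### 5.2 Solving sparse linear systems

We use the block form of Wiedemann's algorithm [Cop94, Kal95], with the diagonal preconditioner of [CEK+02]. We also use the following result [Kal95, BJS08]. Over a field with at least $n^C$ elements, for a suitable constant $C$, a nonsingular $n\times n$ Toeplitz-like system given by a displacement generator of length $\alpha$ can be solved with an expected $\tilde O(\alpha^2n)$ field operations. A block Hankel matrix with $s\times s$ blocks has this form with $\alpha\le2s$, after permuting its rows and columns.

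*Proof of Theorem 4.* Let the system be $Ax=v$, and assume that $\eta\le1$. Set $s=\lceil n^{\eta/2}\rceil$, and pad $A$ with an identity block so that $n=s\ell$ for an integer $\ell$. Let $K$ be an extension of $\mathbb F_q$ whose size is a sufficiently large polynomial in $n$.

Choose a diagonal matrix $G\in K^{n\times n}$ and matrices $V,W\in K^{n\times s}$ uniformly at random. Set $A'=GA$ and
$$K_V=\big[\,V\mid A'V\mid\dots\mid(A')^{\ell-1}V\,\big].$$
Let $K_W$ be the matrix with block rows $W^{\mathsf T}(A')^j$, for $0\le j<\ell$.

*Invertibility.* Regard the diagonal entries $g_1,\dots,g_n$ of $G$ as indeterminates. The polynomial $\chi(z)=\det(zI-GA)$ is homogeneous in $(z,g_1,\dots,g_n)$ and has degree at most one in each $g_i$. A repeated factor would be homogeneous and free of every $g_i$, and hence a power of $z$. This is impossible, since $\chi(0)\ne0$. By Gauss's lemma, $\chi$ is squarefree over $K(g_1,\dots,g_n)$. So $A'$ and its transpose have cyclic vectors over that field.

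If $v_0$ is a cyclic vector of $A'$, take the columns of $V$ to be $(A')^{j\ell}v_0$ for $0\le j<s$. This makes $K_V$ invertible. Hence $\det K_V$ is a nonzero polynomial of degree at most $n^2$ in the entries of $G$ and $V$. The same argument applies to $K_W$. By the Schwartz–Zippel lemma, the matrices $G$, $K_V$, and $K_W$ are all invertible with probability at least $1/2$.

*The algorithm.* Compute $(A')^jV$ and $W^{\mathsf T}(A')^jV$ for all $j<2\ell$. This gives the block Hankel matrix $K_WA'K_V$. Solve
$$(K_WA'K_V)\,x'=K_WGv$$
and set $x=K_Vx'$. If the three matrices above are invertible, then $Ax=v$. We check this equation, and we restart if it fails or if the structured solver exceeds a constant multiple of its expected time.

*The cost.* Multiplying $A$ by $s$ vectors over $K$ amounts to multiplying it by $O(s\log n)$ vectors over $\mathbb F_q$. We lift these to integers and apply Theorem 3 with parameter $\eta/4$, whose constant we call $c_0$. The $O(n/s)$ multiplications take total time
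$$\tilde O\big(n^{2+\eta/4}+mn^{1-c_0}+mn^{1-\eta/4}\big).$$
The products with $W^{\mathsf T}$ take $\tilde O(n^2s)$ time. The vector $K_WGv$ needs $\ell$ ordinary matrix–vector products and their projections, which take $\tilde O(mn/s+n^2)$ time. The structured solver takes $\tilde O(s^2n)$ time, and forming $x$ takes $\tilde O(n^2)$. The theorem follows for any positive $c<\min\{c_0,\eta/4\}$. ∎

## 6 Conclusion

**Running time for three or more factors.** The only slow step in Section 4 is the evaluation of $\mathcal L(J_1\cdots J_k)$. Its input is polynomially shorter than a batch, but we do not know how to evaluate it in polynomially less time than the length of a batch. Doing so for $k=3$ would detect 4-cliques in 3-uniform hypergraphs in $O(n^{4-\varepsilon})$ time, by intersecting three links for each hyperedge. Recent work on hypercliques [ALPPW26] may therefore be relevant. For now, we get query *time* $O(D/N^c+N^\eta)$ only with $O(N^{\lceil k/2\rceil+\eta}D)$ preprocessing, by splitting the factors into two groups and applying Theorem 2.

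**The query exponent.** Earlier data structures achieve arbitrarily small query exponents with slightly subquadratic preprocessing. Ours has almost linear preprocessing and a query exponent slightly below $1$. Can a single data structure have both almost linear preprocessing and query time polynomially below $\sqrt D$?

**Characteristic zero.** The positions $w(y)$ are few because they are computed in a small finite field, and we reach the integers only through Chinese remaindering. We do not know whether Theorem 2 has an analog that uses only arithmetic operations over $\mathbb R$ or $\mathbb C$.
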